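# Sharp Convergence Rates of Relaxation Methods for Optimal Control of Semilinear Elliptic Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error made when the complementarity condition $y\xi=0$ in a semilinear obstacle control problem is relaxed to $y\xi\le\alpha^2$. The relaxed state can be at distance $\alpha$ from the true one. Nevertheless, we prove that the optimal value changes by at most $C\alpha^{4/3}$, with an explicit constant, in every dimension and with no assumption on the solutions. Under quadratic growth the controls converge at the rate $\alpha^{2/3}$. A single example attains both rates for all small $\alpha$. The proof rounds any relaxed point to a feasible one and yields an exact penalty with the optimal exponent $2/3$. We also find the worst-case order of the other usual smoothing functions. For nondegenerate data and a target above the state, the error is exactly of order $\alpha^2|\log\alpha|$, whatever the shape of the free boundary.

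## 1. INTRODUCTION

In this paper, we study the accuracy of relaxation methods for the optimal control of semilinear obstacle problems. The state $y\ge0$ and the contact force $\xi\ge0$ are linked by $y\xi=0$, a constraint for which Lagrange multipliers need not exist [2]. Bergounioux [1] therefore replaced it by a bound on $\int y\xi$; see also [8]. Osmani, Haddou and Bensalem [12] proposed a pointwise relaxation built on the smoothing functions of [7]. Their main choice amounts to $y\xi\le\alpha^2$ a.e., the function space version of the scheme of Scholtes [16]. They showed that relaxed solutions converge along subsequences as $\alpha\to0$, but gave no rate. Our purpose is to find the rate.

In finite dimension the answer is known. At a strongly stationary point satisfying a constraint qualification and a second-order condition, the error is $O(\alpha^2)$ for the value and $O(\alpha)$ or better for the solution [13]. The proofs use the multipliers that are missing here. In function space, rates for smoothing methods rest on estimates of the error in the state, see for instance [15]. For the relaxation of [12] that error can be of order $\alpha$, so this approach gives $O(\alpha)$ for the value and $O(\alpha^{1/2})$ for the control. We know of no better estimate in the literature.

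The true exponents lie strictly between these two. Let $V$ and $V_\alpha$ be the original and relaxed optimal values, $z_d$ the target and $\nu$ the control cost. Without control constraints we prove
$$0\le V-V_\alpha\le 2.03\,\big(\nu\,|\Omega|\,\|z_d^+\|_{L^1}^2\big)^{1/3}\,\alpha^{4/3}.$$
No strict complementarity, second-order condition, uniqueness or regularity is needed. The estimate extends to control bounds close to those for which G. Wachsmuth [17] proved strong stationarity, and it fails for general bounds.

The idea is to repair a relaxed point by changing its control. We cut along a level set of the state, and the control cost saved below the level pays for the cost added above it. Averaging over a threshold is a classical device for convex relaxations, see [4]. At the level zero, our construction reduces to the elimination of the control on the contact set used in [5].

Section 2 presents the problem. Section 3 describes the rounding and proves the error estimates. In Section 4 we show that they are sharp and compare the smoothing functions. Section 5 treats nondegenerate data, and Section 6 concludes.

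## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be open and bounded. We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and $\chi_E$ for the indicator of $E$. The letters $c,C$ denote positive constants independent of $\alpha$. Let
$$a(y,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jw+\sum_ib_i\,\partial_iy\,w+a_0\,yw\Big)dx$$
have bounded measurable coefficients, with $a_0\ge0$ and $a(w,w)\ge\delta\|w\|_{H^1}^2$ on $H^1_0(\Omega)$ for some $\delta>0$. We denote by $A$ the associated operator and by $A^{-1}$ its inverse with zero boundary values.

The function $g(x,\sigma)$ is measurable in $x$, continuous and nondecreasing in $\sigma$, and satisfies $|g(x,\sigma)|\le g_0(x)+C|\sigma|$ with $g_0\in L^2(\Omega)$. Let $f,z_d\in L^2(\Omega)$ and $\nu>0$. Given $0\le y_b\in H^1(\Omega)$, we set
$$K=\{y\in y_b+H^1_0(\Omega)\mid y\ge0\}.$$

**Remark 2.1.** An obstacle $\psi$ with $A\psi\in L^2(\Omega)$ and a reference control $v_d$ are removed by the shifts $y\mapsto y-\psi$ and $v\mapsto v-v_d$. Thus $z_d$ is measured from the obstacle, and control bounds are measured from $v_d$. The setting of [12] corresponds to $y_b=0$. The case $y_b>0$ corresponds to an obstacle lying strictly below the boundary values.

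For $v\in L^2(\Omega)$, let $y=S(v)\in K$ be the unique solution of
$$\langle Ay+g(y)-f-v,\,w-y\rangle\ge0\qquad\forall w\in K.$$
The map $S$ is Lipschitz continuous from $H^{-1}(\Omega)$ to $H^1(\Omega)$. The multiplier $\xi=Ay+g(y)-f-v$ satisfies the Lewy–Stampacchia inequality and the complementarity condition [14]:
$$0\le\xi\le(f+v-g(y))^-,\qquad y\xi=0 .\tag{2.1}$$

### 2.1. The original and the relaxed problem

Let $U_{ad}=\{v\in L^2(\Omega)\mid v_a\le v\le v_b\}$ be nonempty, where the bounds are measurable and may be infinite. We call $(y,v,\xi)\in K\times U_{ad}\times L^2(\Omega)$ an *admissible triple* if
$$Ay+g(y)=f+v+\xi,\qquad \xi\ge0.$$
We set
$$J(y,v)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v\|^2,\qquad j(v)=J(S(v),v).$$
The optimal control problem is
$$V=\min\{J(y,v)\mid (y,v,\xi)\text{ admissible},\ y\xi=0\}=\min_{U_{ad}}j.\tag{$\mathcal P$}$$
It has a solution by the direct method, as in [11]. We fix one, $(\bar y,\bar v,\bar\xi)$, and a number $R\in(\|\bar\xi\|,+\infty]$.

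With $\theta^1_\alpha(x)=x/(x+\alpha)$, the inequality $\theta_\alpha^1(y)+\theta^1_\alpha(\xi)\le1$ is equivalent to $y\xi\le\alpha^2$. The relaxed problem of [12] is therefore
$$V_\alpha=\inf\{J(y,v)\mid (y,v,\xi)\text{ admissible},\ y\xi\le\alpha^2\text{ a.e.},\ \|\xi\|\le R\}.\tag{$\mathcal P^\alpha$}$$
Clearly $V_\alpha\le V$. For finite $R$ the infimum is attained, because $y\xi\le\alpha^2$ is preserved when $y$ converges strongly and $\xi$ weakly in $L^2(\Omega)$.

Let $(y,v,\xi)$ be feasible for $(\mathcal P^\alpha)$. Testing the difference of the equations for $y$ and $S(v)$ with $y-S(v)$ gives
$$\delta\|y-S(v)\|^2_{H^1}\le\int_\Omega y\xi\le\alpha^2|\Omega|.\tag{2.2}$$
This yields the elementary bound $V-V_\alpha\le C\alpha$.

### 2.2. Comparison results

**Lemma 2.1.** *Let $s\ge0$ be a constant, and let $y_1,y_2\in H^1(\Omega)$ satisfy $y_2\ge0$ and $(y_1-y_2-s)^+\in H^1_0(\Omega)$. Suppose that $F_i=Ay_i+g(y_i)\in L^2(\Omega)$ and that $F_1\le F_2$ a.e. on $\{y_1>s\}$. Then $y_1\le y_2+s$.*

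**Proof.** The function $w=(y_1-y_2-s)^+$ vanishes outside $\{y_1>s\}$. Since $a_0\ge0$ and $g$ is nondecreasing,
$$a(w,w)\le a(y_1-y_2,w)\le\int_\Omega(F_1-F_2)w\le0.\qquad\square$$

The lemma also holds on open subsets of $\Omega$. With $s=0$, it shows that $A^{-1}$ preserves positivity and that $S(v)$ lies below every nonnegative supersolution. Hence $S$ is nondecreasing, and
$$S(v)\le S(v')+A^{-1}(v-v')^+ .\tag{2.3}$$
For an admissible triple we have $y=S(v+\xi)$, and the lemma gives
$$u\ge v+\xi\ \text{ on }\{y>s\}\quad\Longrightarrow\quad y\le S(u)+s.\tag{2.4}$$
In particular, every feasible triple of $(\mathcal P^\alpha)$ satisfies
$$S(v)\le y\le S(v+\alpha^2/s)+s\qquad\forall s>0.\tag{2.5}$$

## 3. ROUNDING THE RELAXED PROBLEM

Let $p=(A^*)^{-1}z_d^+\ge0$. In this section we assume that
$$v_a\le0\quad\text{and}\quad p\le\lambda\nu\,v_b\ \text{ a.e., for some constant }\lambda\ge1.\tag{$\mathcal H_1$}$$
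For $U_{ad}=L^2(\Omega)$ this holds with $\lambda=1$. It also holds if $v_a\le0<\inf v_b$ and $z_d^+\in L^q(\Omega)$ for some $q>n/2$, since $p$ is then bounded [6]. The integrability condition is automatic for $n\le3$.

### 3.1. The rounded control

Let $(y,v,\xi)$ be an admissible triple, and let $s\in[0,+\infty]$ and $\tau\in(0,1]$. We define
$$u_s=\begin{cases}v-\tau v^+&\text{on }\{y\le s\},\\ \min(v+\xi,v_b)&\text{on }\{y>s\}.\end{cases}\tag{3.1}$$
Then $u_s\in U_{ad}$. Above the level $s$, the control takes over the spurious contact force. Below it, the upward part of the control is reduced. We take $\tau=1$ except in Section 3.3, and we set
$$Z(\sigma)=\int_\Omega(z_d-\sigma)^+dx .$$

**Lemma 3.1.** *Under $(\mathcal H_1)$,*
$$j(u_s)-J(y,v)\le\int_0^sZ(\sigma)\,d\sigma-\frac\nu2\,\tau(2-\tau)\int_{\{y\le s\}}(v^+)^2+\frac{\lambda\nu}2\int_{\{y>s\}}(2v^+\xi+\xi^2).\tag{3.2}$$

**Proof.** Let $e=(v+\xi-v_b)^+\chi_{\{y>s\}}$ and $\hat u=u_s+e$. Then $\hat u\le v+\xi$, with equality on $\{y>s\}$. By monotonicity, (2.4) and (2.3),
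$$0\le y-S(\hat u)\le s,\qquad 0\le S(\hat u)-S(u_s)\le A^{-1}e .$$
For real numbers $0\le t_1\le t_2$ and $z$, we have
$$\tfrac12(t_1-z)^2-\tfrac12(t_2-z)^2=\int_{t_1}^{t_2}(z-\sigma)\,d\sigma\le\int_0^{t_2-t_1}(z-\sigma)^+d\sigma\le z^+(t_2-t_1).$$
We apply this to the pairs $(S(\hat u),y)$ and $(S(u_s),S(\hat u))$ and obtain
$$\tfrac12\|S(u_s)-z_d\|^2-\tfrac12\|y-z_d\|^2\le\int_0^sZ(\sigma)\,d\sigma+\int_\Omega pe .$$

On $\{y\le s\}$ we have $u_s^2-v^2=-\tau(2-\tau)(v^+)^2$. On $\{y>s\}$ we have $v\le u_s\le v+\xi$, and $u_s=v_b$ wherever $e>0$. There $(\mathcal H_1)$ gives
$$\frac\nu2(u_s^2-v^2)+pe\le\lambda\nu\int_v^{v+\xi}\sigma^+d\sigma\le\frac{\lambda\nu}2(2v^+\xi+\xi^2).$$
Adding these estimates proves (3.2). $\square$

We now average over the level, in such a way that the control disappears from the estimate.

**Theorem 3.1.** *Assume $(\mathcal H_1)$. Let $k:[0,\infty)\to[0,+\infty]$ be nondecreasing and left-continuous, with $k(0)=0$. For every admissible triple there is $s\in[0,+\infty]$ such that, with the convention $\infty\cdot0=0$,*
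$$j(u_s)\le J(y,v)+\frac{\lambda^2\nu}2\int_\Omega k(y)\,\xi^2\,dx+\int_0^\infty\frac{Z(\sigma)}{1+k(\sigma)}\,d\sigma.\tag{3.3}$$

**Proof.** Set $\Phi=1-1/(1+k)$. There is a probability measure on $[0,+\infty]$ for which $\mathbb P(s<\sigma)=\Phi(\sigma)$ for all $\sigma\geq 0$. The right-hand side of (3.2) is a bounded Borel function of $s$. By Fubini's theorem its mean is
$$\int_0^\infty Z\,(1-\Phi)\,d\sigma+\frac\nu2\int_\Omega\Big[-(1-\Phi(y))(v^+)^2+\lambda\Phi(y)(2v^+\xi+\xi^2)\Big]dx .$$
Where $\Phi(y)<1$, we maximize the bracket with respect to $v^+$. It is at most
$$\Big(\frac{\lambda^2\Phi(y)^2}{1-\Phi(y)}+\lambda\Phi(y)\Big)\xi^2\le\lambda^2\frac{\Phi(y)}{1-\Phi(y)}\,\xi^2=\lambda^2k(y)\xi^2 .$$
Where $\Phi(y)=1$, the bound $\lambda^2k(y)\xi^2$ is trivial. It remains to choose $s$ at which the right-hand side of (3.2) does not exceed its mean. $\square$

### 3.2. Error in the optimal value

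Let
$$C_*=3\Big(\frac{\pi^2}{32}\,\lambda^2\nu\,\|z_d^+\|_{L^1}^2\Big)^{1/3}\le2.03\,\big(\lambda^2\nu\|z_d^+\|_{L^1}^2\big)^{1/3}.$$

**Theorem 3.2.** *Assume $(\mathcal H_1)$. For every admissible triple there is $s\in[0,+\infty]$ such that*
$$V\le j(u_s)\le J(y,v)+C_*\|y\xi\|^{2/3}.\tag{3.4}$$
*Consequently:*

1. *For every $\alpha>0$,* $\quad0\le V-V_\alpha\le C_*|\Omega|^{1/3}\alpha^{4/3}$.
2. *Rounding an $\varepsilon$-optimal triple of $(\mathcal P^\alpha)$ gives a control with $j(u_s)\le V+\varepsilon+C_*|\Omega|^{1/3}\alpha^{4/3}$.*
3. *For $r>C_*$, the minimizers of $J(y,v)+r\|y\xi\|^{2/3}$ over all admissible triples are exactly the solutions of $(\mathcal P)$.*

**Proof.** If $y\xi=0$, take $s=0$ in (3.2). If $z_d^+=0$, take $s=+\infty$. Otherwise we may assume $0<\|y\xi\|<\infty$, and we use (3.3) with $k(\sigma)=(\sigma/s_0)^2$. The error is at most
$$\frac{\lambda^2\nu}{2s_0^2}\|y\xi\|^2+\frac\pi2\|z_d^+\|_{L^1}\,s_0 ,$$
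whose minimum over $s_0>0$ is $C_*\|y\xi\|^{2/3}$. This proves (3.4).

Assertions 1 and 2 follow because $\|y\xi\|\le\alpha^2|\Omega|^{1/2}$ on the feasible set of $(\mathcal P^\alpha)$. For assertion 3, (3.4) shows that the penalized cost exceeds $V$ whenever $y\xi\ne0$. $\square$

**Remark 3.1.** The error bound (2.2) only gives an exact penalty with the exponent $1/2$, which is familiar from the finite dimensional theory [10]. Theorem 4.1 below shows that $2/3$ cannot be increased, even if $y\xi$ is measured in $L^\infty(\Omega)$.

**Remark 3.2.** For $U_{ad}=L^2(\Omega)$, the constant $C_*$ does not depend on $A$, $g$, $f$, $n$ or $R$. The state equation enters the proof only through Lemma 2.1, which also holds for the five-point discretization of $-\Delta$. So Theorem 3.2 holds on a grid, with sums in place of integrals, uniformly in the mesh size. A suitable level is found by minimizing the right-hand side of (3.2) over $0$ and the nodal values of $y$. This requires only a sort.

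### 3.3. Error in the control

**Theorem 3.3.** *Assume $(\mathcal H_1)$. Let $v^*\in U_{ad}$ and $\beta,r>0$ satisfy*
$$j(u)\ge j(v^*)+\beta\|u-v^*\|^2\qquad\forall u\in U_{ad}\text{ with }\|u-v^*\|\le3r.\tag{3.5}$$
*For small $\alpha$, every feasible triple of $(\mathcal P^\alpha)$ with $\|v-v^*\|\le r$ and $J(y,v)\le j(v^*)$ satisfies*
$$\|v-v^*\|+\|y-S(v^*)\|_{H^1}\le C\alpha^{2/3},\qquad j(v^*)-J(y,v)\le C\alpha^{4/3}.$$

This applies in particular to all solutions of $(\mathcal P^\alpha)$ with $\|v-v^*\|\le r$.

**Proof.** Take $\tau=\min\{1/2,\ r/(\|v^*\|+r)\}$ in (3.1), and let $s_0=\alpha^{4/3}$. We have
$$\|u_s-v\|^2\le\tau^2\int_{\{y\le s\}}(v^+)^2+\int_{\{y>s\}}\xi^2.\tag{3.6}$$
For $s\ge s_0$ and small $\alpha$, this gives $\|u_s-v\|\le r+|\Omega|^{1/2}\alpha^{2/3}\le2r$. Hence (3.5) applies to $u_s$.

We add $\nu/2$ times (3.6) to (3.2) and use $2\tau(1-\tau)\ge\tau$:
$$j(u_s)+\frac\nu2\|u_s-v\|^2-J(y,v)\le\int_0^sZ\,d\sigma-\frac{\nu\tau}2\int_{\{y\le s\}}(v^+)^2+\lambda\nu\int_{\{y>s\}}(2v^+\xi+\xi^2).$$
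Now we average as in Theorem 3.1, with $k(\sigma)=(\sigma/s_0)^2\chi_{\{\sigma>s_0\}}$. The probability measure is carried by $[s_0,\infty)$. The mean of the right-hand side is at most
$$2Z(0)s_0+\frac{2\lambda^2\nu}\tau\int_\Omega k(y)\xi^2\le C\alpha^{4/3}.$$
Thus, for some $s\ge s_0$,
$$\big(j(v^*)-J(y,v)\big)+\beta\|u_s-v^*\|^2+\frac\nu2\|u_s-v\|^2\le C\alpha^{4/3}.$$
This gives the estimates for the cost and the control. The estimate for the state follows from (2.2) and the Lipschitz continuity of $S$. $\square$

## 4. SHARPNESS OF THE ESTIMATES

### 4.1. An example attaining both rates

Let $\Omega=(0,1)$ and
$$\Sigma=\bigcup_{m\ge1}\Sigma_m,\qquad\Sigma_m=\bigcup_{i=0}^{2^m-1}\big(i2^{-m},\ i2^{-m}+8^{-m}\big).$$
We take
$$A=-\frac{d^2}{dx^2},\quad g=0,\quad y_b=0,\quad f=-\chi_\Sigma,\quad z_d=1,\quad\nu=18,\quad U_{ad}=L^2(\Omega).\tag{4.1}$$

**Theorem 4.1.** *For the data (4.1), we have $j(v)\ge j(0)+\|v\|^2$ for all $v$, so $\bar v=0$ is the unique optimal control. For all small $\alpha$,*
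$$c\,\alpha^{4/3}\le V-V_\alpha\le C\alpha^{4/3},$$
*and every solution $(y_\alpha,v_\alpha,\xi_\alpha)$ of $(\mathcal P^\alpha)$ satisfies*
$$c\,\alpha^{2/3}\le\|v_\alpha-\bar v\|\le C\alpha^{2/3}.$$

The proof uses two properties of $\Sigma$.

**Lemma 4.1.** *Every interval $I\subset(0,1)$ satisfies $|\Sigma\cap I|\ge|I|^3/64$. If $\ell=2^{-k}$ with $k\ge2$, then at least one sixth of the open dyadic intervals $Q$ of length $\ell$ satisfy $|\Sigma\cap Q|\le10\ell^3$.*

**Proof.** The interval $I$ contains a dyadic interval of length $2^{-m}\ge|I|/4$ with $m\ge1$, and hence a component of $\Sigma_m$. This gives the first claim.

For $m\le k$, the proportion of the intervals $Q$ that meet $\Sigma_m$ is $\max(2^{m-k},4^{-m})$. The sum of these proportions over $1\le m\le k-2$ is at most $\frac12+\frac13$. Each remaining $Q$ satisfies
$$|\Sigma\cap Q|\le8^{1-k}+\ell\sum_{m\ge k}4^{-m}\le10\ell^3.\qquad\square$$

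**Proof of Theorem 4.1.** For $I=(x_1,x_2)$, let $w_I(x)=\frac12(x-x_1)(x_2-x)$. Then $0\le w_I\le|I|^2/8$ on $I$ and $\int_Iw_I=|I|^3/12$. For $y\in H^2(I)$,
$$\int_Iy=\int_I(-y'')\,w_I+\frac{|I|}2\big(y(x_1)+y(x_2)\big).\tag{4.2}$$

*Step 1: the original problem.* Let $y=S(v)$, and let $I=(x_1,x_2)$ be a component of $\{y>0\}$. On $I$ we have $-y''=v-\chi_\Sigma$, and $y'(x_1)\ge0\ge y'(x_2)$. Therefore
$$\int_Iv^+\ge|\Sigma\cap I|\ge|I|^3/64.\tag{4.3}$$
By (4.2) and (4.3),
$$\int_Iy\le\frac{|I|^2}8\int_Iv^+\le\frac8{|I|}\Big(\int_Iv^+\Big)^2\le8\int_Iv^2 .$$
Summing over the components gives
$$\int_\Omega S(v)\le8\|v\|^2.\tag{4.4}$$
Hence $j(v)\ge\frac12-\int_\Omega S(v)+9\|v\|^2\ge j(0)+\|v\|^2$. Thus $V=\frac12$ and $(\bar y,\bar v,\bar\xi)=(0,0,\chi_\Sigma)$. The two upper bounds follow from Theorem 3.2 and from Theorem 3.3 with $r=1$.

*Step 2: the value.* Let $\varepsilon>0$ be a constant control. By (4.3), the components of $\{S(\varepsilon)>0\}$ satisfy $|I|^2\le64\varepsilon$. Since $S(\varepsilon)\le\varepsilon w_I$ on each of them,
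$$S(\varepsilon)\le8\varepsilon^2.\tag{4.5}$$
From now on $\varepsilon=\alpha^{2/3}/2$. Let $\Xi$ be the multiplier of $S(\varepsilon)$. We have $S(\varepsilon)(\varepsilon+\Xi)\le8\varepsilon^3=\alpha^2$, and $0\le\Xi\le\chi_\Sigma$ by (2.1). So $(S(\varepsilon),0,\varepsilon+\Xi)$ is feasible for $(\mathcal P^\alpha)$ when $\alpha$ is small.

Choose $\ell=2^{-k}$ with $\varepsilon/120<\ell^2\le\varepsilon/30$. On each interval $Q$ given by Lemma 4.1, identity (4.2) and the inequality $-S(\varepsilon)''\ge\varepsilon-\chi_\Sigma$ yield
$$\int_QS(\varepsilon)\ge\frac{\varepsilon\ell^3}{12}-\frac{10\ell^5}8\ge\frac{\varepsilon\ell^3}{24}.$$
There are at least $1/(6\ell)$ such intervals, so $\int_\Omega S(\varepsilon)\ge c\varepsilon^2$. With (4.5), we obtain a constant $c_1>0$ such that, for small $\alpha$,
$$V_\alpha\le J(S(\varepsilon),0)\le\tfrac12-c\varepsilon^2+32\varepsilon^4\le V-c_1\varepsilon^2.\tag{4.6}$$

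*Step 3: the control.* Let $(y,v,\xi)$ solve $(\mathcal P^\alpha)$, and suppose that $\|v\|\le\eta\varepsilon$. We derive a contradiction when $\eta$ is a sufficiently small constant.

Set $s=c_1\varepsilon^2/4$. By (4.6), $\int_\Omega y\ge4s$. Since $g=0$, a mean of supersolutions is a supersolution, so $S$ is pointwise convex. Hence (2.5) and (4.5) give
$$y\le8\varepsilon^2+S(v+\varepsilon)\le24\varepsilon^2+\tfrac12S(2v).$$
By (4.4), the integral of the last term is at most $16\eta^2\varepsilon^2\le s$. Therefore $\int_\Omega y\le C\varepsilon^2$. Moreover, the set $E=\{y>2s\}$ satisfies $4s\le2s+24\varepsilon^2|E|+s$, that is, $|E|\ge c_2:=c_1/96$.

Divide $\Omega$ into $N$ equal cells of length $\ell=1/N$, where $N$ is now the least integer such that
$$2\ell^2(\varepsilon+\alpha^2/s)\le s.$$
Then $\ell^2\ge c\varepsilon$. At least $c_2N$ cells meet $E$. We discard a cell if the integral of $|v|$ over the concentric interval of length $5\ell$ exceeds $\varepsilon\ell$, where $v$ is extended by zero. At most $5\eta N\le c_2N/2$ cells are discarded.

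Take $x_0\in E$ in a remaining cell. Move to the right if $y'(x_0)\ge0$, and to the left otherwise. On $\{y>s\}$ we have $y''\ge-|v|-\alpha^2/s$. So, as long as $y$ has stayed above $s$ and $|x-x_0|\le2\ell$,
$$y(x)>2s-2\ell^2(\varepsilon+\alpha^2/s)\ge s .$$
Thus $y>s$ on the whole segment of length $2\ell$, which contains a neighbouring cell. Each cell arises in this way from at most two others. Hence $y>s$ on at least $c_2N/4$ cells.

Let $\zeta=\sin^2(\pi x/\ell)$ on these cells and $\zeta=0$ elsewhere. Then $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$, $\int_\Omega\zeta\ge c_2/8$ and $|\zeta''|\le C/\varepsilon$. For $t>0$, let $\xi_t=\xi y/(y+t\zeta)$ on these cells and $\xi_t=\xi$ elsewhere. The triple
$$(y+t\zeta,\ v-t\zeta''+\xi-\xi_t,\ \xi_t)$$
is feasible for $(\mathcal P^\alpha)$. We differentiate its cost at $t=0^+$ and use $\xi/y\le\alpha^2/s^2\le C/\varepsilon$ on the support of $\zeta$:
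$$\frac{c_2}8-C\varepsilon^2\le\int_\Omega(1-y)\zeta\le\nu\int_{\{\zeta>0\}} v\Big(-\zeta''+\frac{\xi\zeta}y\Big)\le C\eta .$$
This is impossible for small $\eta$ and $\alpha$. $\square$

### 4.2. Other smoothing functions

A general pointwise relaxation has the form $\xi\le\phi(y)$, where $\phi:[0,\infty)\to[0,+\infty]$ is nonincreasing and left-continuous, with $\phi(0)=+\infty$. Let $V_\phi$ be the infimum of $J$ over the admissible triples satisfying this constraint.

Fix $\Omega$, $\nu$ and $U_{ad}=L^2(\Omega)$. The *worst-case error* $W(\phi)$ is the supremum of $V-V_\phi$ over all data of Section 2 with $|z_d|\le1$. We set
$$\kappa_0(\phi)=\sup_{0<\sigma\le1}\min\{\sigma,\sqrt\sigma\,\phi(\sigma)\},\qquad\kappa(\phi)=\Big(\int_0^1\min\{\sigma,\phi(\sigma)^2\}\,d\sigma\Big)^{1/2}.$$

**Theorem 4.2.** *There is $c=c(\Omega,\nu)>0$ such that, for every $\phi$,*
$$c\,\kappa_0(\phi)\le W(\phi)\le(2+\nu/2)\,|\Omega|\,\kappa(\phi).$$
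*The lower bound already holds for $A=-\Delta$, $g=f=y_b=0$ and targets $z_d\in C_c^\infty(\Omega)$.*

**Proof.** If $\kappa=0$, then $\phi=0$ on $(0,\infty)$ and there is nothing to prove. Otherwise take $k=\kappa/\phi^2$ in Theorem 3.1. Then $k(y)\xi^2\le\kappa$ and $Z\le|\Omega|\chi_{[0,1]}$. For $\sigma\ge\kappa$ we have
$$\frac1{1+k(\sigma)}\le\frac{\min\{\sigma,\phi(\sigma)^2\}}{\kappa}.$$
So the last integral in (3.3) is at most $2|\Omega|\kappa$. This proves the upper bound.

For the lower bound, let $A=-\Delta$ and $g=f=y_b=0$. Then $(\mathcal P)$ reduces to a convex problem, as in [5]. Indeed, if $y=S(v)$, then $-\Delta y=v\chi_{\{y>0\}}$, so
$$j(v)\ge\tfrac12\|y-z_d\|^2+\tfrac\nu2\|\Delta y\|^2 .$$
If $0\le\bar y\in C_c^\infty(\Omega)$ and $z_d=\bar y+\nu\Delta^2\bar y$, the right-hand side is minimal at $y=\bar y$. Hence $\bar v=-\Delta\bar y$ is optimal. For any $\xi$ with $0\le\xi\le\min\{\bar v^+,\phi(\bar y)\}$, the triple $(\bar y,\bar v-\xi,\xi)$ shows that
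$$V-V_\phi\ge\frac\nu2\int_\Omega\bar v\,\xi .$$

We may assume that $0\in\Omega$. Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on a coordinate cube centred at $0$. For $\sigma\in(0,1]$, take
$$\bar y=c_0\,\sigma\,\eta(x)\big(1+\cos(\sigma^{-1/4}x_1)\big).$$
If $c_0=c_0(\Omega,\nu)$ is small, then $\bar y\le\sigma$ and $|z_d|\le1$. On at least one fifth of the cube the cosine is at least $1/2$, and there $\bar v\ge c_0\sqrt\sigma/2$. We take $\xi=\min\{c_0\sqrt\sigma/2,\phi(\sigma)\}$ on that set and $\xi=0$ elsewhere. This gives $V-V_\phi\ge c\min\{\sigma,\sqrt\sigma\phi(\sigma)\}$. $\square$

Since $\min\{\sigma,\phi^2\}\le\min\{\sigma,\kappa_0^2/\sigma\}$, we have $\kappa^2\le\kappa_0^2(\frac12+|\log\kappa_0|)$. So the two bounds never differ by more than the square root of a logarithm. They coincide for the three smoothing functions listed in [12] and for the relaxation of Kanzow and Schwartz [9].

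**Corollary 4.1.** *For $0<\alpha\le1$, the worst-case error has the following exact order. In the first three rows the constraint is $\theta_\alpha(y)+\theta_\alpha(\xi)\le1$.*

| Relaxation | Order of $W$ |
|---|---|
| $\theta^1_\alpha(x)=x/(x+\alpha)$ | $\alpha^{4/3}$ |
| $\theta^{\log}_\alpha(x)=\log(1+x)/\log(1+x+\alpha)$ | $\alpha^{4/3}$ |
| $\theta^W_\alpha(x)=1-e^{-x/\alpha}$ | $\alpha^{3/2}$ |
| $\min(y,\xi)\le\alpha$ | $\alpha$ |

*No family $\theta_\alpha(x)=\theta(x/\alpha)$, with $\theta:[0,\infty)\to[0,1]$ continuous, nondecreasing and $\theta(0)=0$, has a better order than $\alpha^{3/2}$.*

**Proof.** In the first row $\phi=\alpha^2/\sigma$. Then $\kappa^2\le\frac32\alpha^{8/3}$, and $\sigma=\alpha^{4/3}$ gives the lower bound.

For the second row, $\theta^{\log}_\alpha\ge\theta^1_\alpha$ because $\log(1+x)/x$ decreases. On $[0,1]$ we also have $\theta^{\log}_\alpha\le\theta^1_{\alpha/3}$, because $\log(1+x)\le x$ and $\log(1+x+\alpha)-\log(1+x)\ge\alpha/3$. Hence $\min\{1,\alpha^2/(9\sigma)\}\le\phi(\sigma)\le\alpha^2/\sigma$ on $(0,1]$, and we argue as in the first row.

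In the third row $\phi=-\alpha\log(1-e^{-\sigma/\alpha})$, so $\int_0^\infty\phi^2=C\alpha^3$. In the fourth row $\kappa^2\le\frac32\alpha^2$. In both cases $\sigma=\alpha$ gives the lower bound.

Finally, if $\theta(c)\le\frac12$, then $\phi(c\alpha)\ge c\alpha$. This proves the last claim. $\square$

### 4.3. The role of the control bounds

Neither part of $(\mathcal H_1)$ can be dropped; compare the counterexamples to strong stationarity in [17]. Let $A=-\Delta$, $g=y_b=0$ and $z_d=1$, so that $p=A^{-1}1$. We consider two cases.

- Let $f=0$ and $U_{ad}=\{v\le0\}$. Then $S=0$ on $U_{ad}$, and $\bar v=0$.
- Let $f=-1$, $U_{ad}=\{v\ge1\}$ and $\nu\ge\|p\|_\infty$. Then $S(v)=A^{-1}(v-1)$ and $j(v)-j(1)\ge\int_\Omega(\nu-p)(v-1)\ge0$, so $\bar v=1$.

In both cases, with $\varepsilon=\alpha\|p\|_\infty^{-1/2}$, the triple $(\varepsilon p,\bar v,\varepsilon)$ is feasible for $(\mathcal P^\alpha)$ when $\alpha$ is small. Its cost is $V-\varepsilon\int_\Omega p+O(\varepsilon^2)$. So $V-V_\alpha$ is exactly of order $\alpha$. The same triple shows that the order in (2.2) is sharp.

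## 5. THE NONDEGENERATE CASE

In the examples of Sections 4.1 and 4.2, the load $f$ vanishes on a large set. We now suppose that it presses the state strictly towards the obstacle. Let $U_{ad}=L^2(\Omega)$ and $A=-\Delta$, and let $\Omega$ be smooth and connected. We assume:

$(\mathcal H_2)$ The function $y_b\in C^2(\bar\Omega)$ is positive on $\bar\Omega$. The functions $f$, $g$ and $g'=\partial_\sigma g$ are Lipschitz continuous in all their variables, and $f-g(\cdot,0)\le-\gamma$ for a constant $\gamma>0$.

$(\mathcal H_3)$ The target $z_d$ is continuous on $\bar\Omega$, and every optimal state of $(\mathcal P)$ is strictly below $z_d$ on $\bar\Omega$.

**Theorem 5.1.** *Assume $(\mathcal H_2)$ and $(\mathcal H_3)$. For small $\alpha$,*
$$V-V_\alpha\le C\alpha^2|\log\alpha| .$$
*If moreover $\{\bar y=0\}$ has positive measure, then*
$$V-V_\alpha\ge c\,\alpha^2|\log\alpha| .$$

Nothing is assumed about the free boundary, uniqueness or second-order conditions. Remark 5.1 gives a sufficient condition for the hypotheses in terms of the data.

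Since $V_\alpha$ is nonincreasing in $R$, we take $R=+\infty$ for the upper bound. Its proof is based on two lemmas. We use standard elliptic regularity [6]. Note that $S(0)\le\|y_b\|_\infty$ by Lemma 2.1.

### 5.1. Regular almost minimizers

**Lemma 5.1.** *For small $\alpha$ there is a feasible triple $(y,v,\xi)$ of $(\mathcal P^\alpha)$ such that:*

1. $J(y,v)\le V_\alpha+C\alpha^2$ *and* $\|v\|_\infty+\|v\|_{H^1}\le C$;
2. $S(v)\le y\le S(v)+C\alpha$ *and* $y\le z_d$;
3. $\int_{\{y\le s\}}(v^+)^2\le Cs$ *for all* $s\ge\alpha^2$.

**Proof.** Let $\alpha\le1$, and let $(y_0,v_0,\xi_0)$ be feasible with cost at most $V_\alpha+\alpha^2$. Set $m(x,\sigma)=\min\{\xi_0(x),\alpha^2/\sigma\}$ for $\sigma>0$, and $m(x,\sigma)=\xi_0(x)$ for $\sigma\le0$. The function $g-m$ satisfies the assumptions made on $g$ in Section 2. Let $T$ be the solution map of the obstacle problem with $g-m$ in place of $g$.

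Then Lemma 2.1 and (2.3) apply to $T$, and $T(v_0)=y_0$. For every $u\in L^2(\Omega)$, the pair $(T(u),u)$ is part of a feasible triple of $(\mathcal P^\alpha)$. The third component is $m(T(u))$ plus the multiplier of $T(u)$.

*Truncation.* Let $v_1$ be the truncation of $v_0$ at $\pm M$, and let $y_1=T(v_1)$. By (2.5) and (2.3),
$$0\le y_1\le1+S(0)+A^{-1}(|v_1|+1).$$
Hence $\|y_1\|\le C$ and $\|y_1\|_\infty\le C(1+M)$, with $C$ independent of $M$. With $q=n+2$, interpolation gives
$$\big\|A^{-1}|y_1-z_d|\big\|_\infty\le C\|y_1-z_d\|_{L^q}\le C(1+M)^{1-2/q}\le\nu M,$$
once $M$ is fixed large enough, independently of $\alpha$. We have $|y_1-y_0|\le A^{-1}|v_1-v_0|$ and $v_1(v_1-v_0)=-M|v_1-v_0|$. Therefore
$$J(y_1,v_1)-J(y_0,v_0)+\frac\nu2\|v_1-v_0\|^2\le\int_\Omega(y_1-z_d)(y_1-y_0)+\nu\int_\Omega v_1(v_1-v_0)\le0.\tag{5.1}$$

*Smoothing.* Let $v\in H^1_0(\Omega)$ solve $v-\alpha^2\Delta v=v_1$. Let $y=T(v)$, and let $\xi$ complete the triple. Then
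$$|v|\le M,\qquad\|v\|^2+2\alpha^2\|\nabla v\|^2\le\|v_1\|^2 .$$
The function $y+\alpha^2(M+v)$ is a nonnegative supersolution of the problem defining $T(v_1)$. Likewise, $y_1+\alpha^2(M-v)$ is one for $T(v)$. So $|y-y_1|\le2M\alpha^2$, and
$$V_\alpha\le J(y,v)\le V_\alpha+C\alpha^2-\nu\alpha^2\|\nabla v\|^2 .$$
This proves assertion 1.

The first part of assertion 2 follows from (2.5) with $s=\alpha$ and from (2.3). It implies $j(v)\le V+C\alpha$. By assertion 1, every sequence $\alpha\to0$ has a subsequence along which $v$ converges in $L^q(\Omega)$. The limit is an optimal control, and by (2.3) the states $y$ converge uniformly to its state. So $(\mathcal H_3)$ gives $y\le z_d$ for all small $\alpha$.

For assertion 3, let $u=v-v^+\chi_{\{y\le s\}}$. Lemma 2.1 gives $y-s\le T(u)\le y$. Hence
$$V_\alpha\le J(T(u),u)\le J(y,v)+\|z_d^+\|_{L^1}\,s-\frac\nu2\int_{\{y\le s\}}(v^+)^2 ,$$
and we conclude with assertion 1. $\square$

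**Remark 5.1.** Applied with $S$ in place of $T$, (5.1) shows that the optimal controls of $(\mathcal P)$ are bounded, uniformly for $\nu\ge1$. As $\nu\to\infty$ they tend to $0$ in $L^2(\Omega)$, hence in $L^q(\Omega)$. The optimal states then converge to $S(0)$ uniformly and in $H^1(\Omega)$, so their multipliers converge in $H^{-1}(\Omega)$.

Consequently, under $(\mathcal H_2)$, both parts of Theorem 5.1 apply when $z_d$ is continuous, $z_d>S(0)$ on $\bar\Omega$, the set $\{S(0)=0\}$ has positive measure, and $\nu$ is large.

### 5.2. Enlarging the contact set

The next lemma says that a change of order $\rho$ in the control brings the whole set $\{y\le\rho^2\}$ into contact. It combines translations with the classical quadratic growth and nondegeneracy arguments for the obstacle problem [3].

**Lemma 5.2.** *Let $(y,v,\xi)$ be given by Lemma 5.1. There are $\rho_0,C>0$, independent of $\alpha$, with the following property. For each $\rho\in[\alpha,\rho_0]$ there is $h\in L^\infty(\Omega)$ with $\|h\|\le C\rho$ such that the multiplier $\Xi$ of $S(v-h)$ satisfies $\Xi\ge\gamma$ a.e. on $\{y\le\rho^2\}$.*

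**Proof.** Let $y^0=S(v)$ and $F=f+v-g(y^0)$, so that $F\le v-\gamma$. By (2.1), $\Delta y^0$ is uniformly bounded, and so $y^0$ is uniformly bounded in $C^1(\bar\Omega)$. Hence $F$ is uniformly bounded in $H^1\cap L^\infty$. We extend it to $\mathbb R^n$ with the same property.

Let $S_0(G)\in K$ be the solution of the obstacle problem for $-\Delta$, without nonlinearity, with total right-hand side $G$. Then $y^0=S_0(F)$. Write $\Omega_r=\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)>r\}$, and fix $d>0$ such that $y^0\ge c$ outside $\Omega_{2d}$. The constants $L\ge1$, $L'$ and $\rho_0$ are chosen below, in this order.

Let $E$ be the set of Lebesgue points of $y$ at which $y\le\rho^2$, and let
$$\mathcal N=\bigcup_{x_0\in E}B(x_0,L\rho).$$
Since $y^0\le y$, we have $y^0\le\rho^2$ on $E$. We take $\rho_0$ so small that $E\subset\Omega_{2d}$ and $2L\rho_0<d$.

*Step 1: the perturbation.* We have $-\Delta y\ge-C$ in $\Omega$. So, for $x_0\in E$, the mean of $y$ over $B(x_0,2L\rho)$ is at most $CL^2\rho^2$. On $\{y>\rho^2\}$ we have $\xi\le1$, so Kato's inequality gives $-\Delta\max(y,\rho^2)\le C$ in $\Omega$. The mean value inequality on balls of radius $L\rho$ now gives $y\le CL^2\rho^2$ a.e. in $\mathcal N$. By assertion 3 of Lemma 5.1,
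$$\|v^+\chi_{\mathcal N}\|\le C(L)\rho .$$

Denote by $w_\rho(x)$ the mean of a function $w$ over $B(x,\rho)$, and set
$$o(x)=\sup_{|e|\le L\rho}|F(x)-F_\rho(x+e)|\le C\rho^{-n}\int_{|e|\le(L+1)\rho}|F(x)-F(x+e)|\,de .$$
Since $\|F-F(\cdot+e)\|\le C|e|$, we get $\|o\|\le C(L)\rho$. We define
$$G=F-o-v^+\chi_{\mathcal N}-L'\rho,\qquad Y=S_0(G).$$
The function $G$ is bounded, so $Y\in H^2(\Omega)\cap C^1(\bar\Omega)$. Moreover $Y=S(v-h)$ with $h=F-G+g(y^0)-g(Y)$, and
$$\|h\|\le C\|F-G\|\le C(L,L')\rho .$$

*Step 2: comparison with translates.* Let $y^1=S_0(F-L'\rho)$. Then $Y\le y^1\le y^0\le y^1+CL'\rho$. For small $\rho_0$, both $y^0$ and $y^1$ are therefore positive outside $\Omega_{2d}$.

If $x\in\partial\Omega_d$, then $-\Delta(y^0-y^1)=L'\rho$ in $B(x,d)$. Hence
$$Y(x)\le y^1(x)\le y^0(x)-L'\rho\,d^2/(2n).$$
We choose $L'$ so that $L'd^2/(2n)\ge(L+1)\|\nabla y^0\|_\infty$. Then, for every $|e|\le L\rho$, we have $Y\le y^0_\rho(\cdot+e)$ on $\partial\Omega_d$. In $\Omega_d$, the function $y^0_\rho(\cdot+e)$ is nonnegative and satisfies
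$$-\Delta y^0_\rho(\cdot+e)\ge F_\rho(\cdot+e)\ge F-o\ge G .$$
Lemma 2.1 yields
$$Y\le y^0_\rho(\cdot+e)\quad\text{in }\Omega_d,\qquad\text{for all }|e|\le L\rho.\tag{5.2}$$

*Step 3: contact.* Let $x_0\in E$ and $|x-x_0|\le L\rho$. We use (5.2) with $e=x_0-x$ and the bound on $\Delta y^0$:
$$Y(x)\le y^0_\rho(x_0)\le y^0(x_0)+C\rho^2\le C_0\rho^2 .$$
The constant $C_0$ does not depend on $L$. So we may choose $L$ with $\gamma L^2\ge2nC_0$.

In $\mathcal N$ we have $G\le F-v^+\le-\gamma$. Thus $\gamma|x-x_0|^2/(2n)$ is a nonnegative supersolution in $B(x_0,L\rho)$, and it dominates $Y$ on the boundary of this ball. By Lemma 2.1, $Y(x_0)=0$.

So $Y=0$ on $E$, and therefore $\Delta Y=0$ a.e. on $E$. It follows that $\Xi=-\Delta Y-G=-G\ge\gamma$ a.e. on $E$. $\square$

### 5.3. Proof of Theorem 5.1

**Upper bound.** We construct a random control, taking finitely many values, whose mean contact force makes up for $\xi$.

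Let $(y,v,\xi)$ be given by Lemma 5.1. Set $\Lambda=\max\{1,4/\sqrt\gamma\}$ and $\rho_i=2^{-i}\rho_0$. Let $N$ be the largest index with $\rho_N\ge\Lambda\alpha$. For $0\le i\le N$, let $h_i$ be given by Lemma 5.2 with $\rho=\rho_i$, and set
$$p_i=\frac{4\alpha^2}{\gamma\rho_i^2},\qquad p_*=1-\sum_{i=0}^Np_i\ge\frac23,\qquad h_*=\frac1{p_*}\Big(\frac{\alpha^2}{\rho_0^2}+\sum_{i=0}^Np_ih_i\Big).$$
Then $\|h_*\|\le C\alpha^2+C\sum_i\alpha^2/\rho_i\le C\alpha$.

Let $H$ take the value $-h_i$ with probability $p_i$, and the value $h_*$ with probability $p_*$. Let $Y=S(v+H)$, with multiplier $\Xi$. We have $p_i\|h_i\|^2\le C\alpha^2$, $N\le C|\log\alpha|$ and $\|Y-y\|\le C\|H\|+C\alpha$. Hence
$$\mathbb EH=\frac{\alpha^2}{\rho_0^2},\qquad\mathbb E\|H\|^2+\mathbb E\|Y-y\|^2\le C\alpha^2|\log\alpha|.\tag{5.3}$$

On $\{\rho_i^2/4<y\le\rho_i^2\}$ we have $\xi\le4\alpha^2/\rho_i^2=\gamma p_i\le\mathbb E\Xi$. On $\{y>\rho_0^2\}$ we have $\xi\le\mathbb EH$. Therefore
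$$\xi\le\mathbb E(H+\Xi)\quad\text{on }\{y>s\},\qquad\text{where } s=\rho_N^2/4\le\Lambda^2\alpha^2.\tag{5.4}$$

Let $\hat Y=\mathbb EY$ and $w=\mathbb E|Y-\hat Y|^2$. Since $g'$ is Lipschitz continuous, $\mathbb Eg(Y)\le g(\hat Y)+C_1w$. So the nonnegative function $\tilde Y=\hat Y+C_1A^{-1}w$ satisfies
$$-\Delta\tilde Y+g(\tilde Y)\ge f+v+\mathbb E(H+\Xi).$$
By (5.4) and Lemma 2.1, $y-\hat Y\le s+C_1A^{-1}w$. Since $0\le z_d-y\le C$, we obtain
$$\int_\Omega(z_d-y)(y-\hat Y)\le Cs+C\int_\Omega w\le C\alpha^2+C\,\mathbb E\|Y-y\|^2.\tag{5.5}$$

Finally, $V\le\mathbb E\,j(v+H)$. Expanding the squares gives
$$V\le J(y,v)+\int_\Omega(z_d-y)(y-\hat Y)+\nu\int_\Omega v\,\mathbb EH+\tfrac12\mathbb E\|Y-y\|^2+\tfrac\nu2\mathbb E\|H\|^2 .$$
By Lemma 5.1, (5.3) and (5.5), the right-hand side is at most $V_\alpha+C\alpha^2|\log\alpha|$.

**Lower bound.** Now $R>\|\bar\xi\|$ is arbitrary. By Remark 5.1, $\bar v$ is bounded, and hence so is $\Delta\bar y$. The set $\mathcal C=\{\bar y=0\}$ is compact in $\Omega$.

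We first determine the sign of $\bar v$. For small $t>0$, (2.3) and $(\mathcal H_3)$ give $\bar y\le S(\bar v+t\bar v^-)\le z_d$. The control $\bar v+t\bar v^-$ would then be strictly better than $\bar v$ unless $\bar v^-=0$. Thus $\bar v\ge0$. Lemma 3.1 with $s=0$ now shows that $\bar v=0$ a.e. on $\mathcal C$.

For $\zeta\in C_c^\infty(\Omega\setminus\mathcal C)$ and small $|t|$, the triple
$$\big(\bar y+t\zeta,\ \bar v-t\Delta\zeta+g(\bar y+t\zeta)-g(\bar y),\ \bar\xi\big)$$
is feasible for $(\mathcal P)$. Differentiating its cost shows that the distribution
$$\mu=\nu\big(-\Delta\bar v+g'(\bar y)\bar v\big)-(z_d-\bar y)\chi_{\Omega\setminus\mathcal C}$$
is supported in $\mathcal C$. It is not zero. Otherwise the strong maximum principle would give $\bar v>0$ in $\Omega$, which contradicts $|\mathcal C|>0$.

Fix $\zeta_0\in C_c^\infty(\Omega)$ with $\langle\mu,\zeta_0\rangle=1$. For small $\rho$, let $\mathcal C_\rho$ be the $\rho$-neighbourhood of $\mathcal C$. Take $\eta_\rho\in C_c^\infty(\mathcal C_\rho)$, equal to $1$ near $\mathcal C$, with $|D^k\eta_\rho|\le C\rho^{-k}$ for $k\le2$. Then
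$$1=\langle\mu,\eta_\rho\zeta_0\rangle\le C\rho^{-2}\int_{\mathcal C_\rho}\bar v+C\,|\mathcal C_\rho\setminus\mathcal C| ,$$
and the last term tends to $0$ with $\rho$. The mean value argument in Step 1 of Lemma 5.2 gives $\bar y\le C\rho^2$ on $\mathcal C_\rho$. So there is $\sigma_0>0$ such that
$$\int_{\{\bar y\le\sigma\}}\bar v\ge c\,\sigma\qquad\text{for }0<\sigma\le\sigma_0.\tag{5.6}$$

Let $b=\alpha^2/(\bar y+\alpha)\le\alpha$ and $e=\min(\bar v,b)$. For small $\alpha$, the triple $(\bar y,\bar v-e,\bar\xi+e)$ is feasible for $(\mathcal P^\alpha)$. Since $(2\bar v-e)e\ge\bar ve\ge\bar vb-b^2$, Fubini's theorem and (5.6) give
$$\frac2\nu(V-V_\alpha)\ge\alpha^2\int_0^\infty\Big(\int_{\{\bar y\le\sigma\}}\bar v\Big)\frac{d\sigma}{(\sigma+\alpha)^2}-\alpha^2|\Omega|\ge c\,\alpha^2|\log\alpha|.\qquad\square$$

**Corollary 5.1.** *Under the assumptions of the lower bound, the infimum of $J(y,v)+r\|y\xi\|_{L^q}$ over the admissible triples is smaller than $V$, for every $r>0$ and every $q\in[1,\infty]$. In particular, the penalty $r\int_\Omega y\xi$ is never exact.*

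**Proof.** Otherwise we would have $V-V_\alpha\le r|\Omega|^{1/q}\alpha^2$. $\square$

## 6. Conclusions

In this work, we determined the accuracy of the pointwise relaxation proposed in [12]. The error in the optimal value is $O(\alpha^{4/3})$, the error in the control is $O(\alpha^{2/3})$ under quadratic growth, and neither exponent can be improved. Any computed relaxed point can be rounded to a feasible one with an explicit bound on the loss. Among the smoothing functions of [12], the exponential one has the best worst-case order, $\alpha^{3/2}$.

For nondegenerate data the order improves to $\alpha^2|\log\alpha|$, and the logarithm is necessary. This last result uses the sign condition $(\mathcal H_3)$, which enters the upper bound through (5.5). We do not know whether that bound holds for all smooth targets.
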